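\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{On the Cycle Distribution of Random LDPC Code Ensembles with Bounded Degrees: A One-Sided Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Dehghan and Banihashemi on the Tanner graphs of random low-density parity-check (LDPC) codes. The theorem concerns a uniformly random simple bipartite graph with prescribed degrees, all between two and a fixed constant. It states that, for fixed even $k$, the numbers of cycles of lengths $4,6,\ldots,k$ are asymptotically independent and Poisson. We count a known switching operation to obtain two inequalities: an upper bound on the mean, and a lower bound on the probability of having one more cycle. Together, they force the Poisson law. The proof is self-contained. It uses no configuration model, no moment beyond the first, no Stein equation, and no estimate for overlapping cycles. It also shows that the upper bound of Dehghan and Banihashemi on the expected number of cycles is asymptotically exact.
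\end{abstract}

\section{Introduction}

Short cycles in the Tanner graph of a low-density parity-check (LDPC) code affect iterative decoding, most visibly in the error floor region, where they underlie the trapping sets~\cite{Rich},~\cite{DB2}. One would therefore like to know how many short cycles a randomly chosen code has.

In~\cite{Bol} and~\cite{Wor}, Bollob\'as and Wormald established Poisson limits for the cycle counts of random graphs with fixed degrees. In~\cite{DB}, Dehghan and Banihashemi treated bipartite graphs with $\eta$ edges and bounded degrees $d_1,\ldots,d_n\geq 2$ and $d'_1,\ldots,d'_m\geq 2$ on the two sides. Their main result, \cite[Theorem~1]{DB}, is that the numbers of cycles of finitely many fixed lengths are asymptotically independent and Poisson. It also states that, asymptotically, the mean for length $c$ is at most
\begin{equation}\label{mu}
\mu_c=\frac1c\left(\frac{\sum_{i=1}^n d_i(d_i-1)}{\eta}\cdot\frac{\sum_{j=1}^m d'_j(d'_j-1)}{\eta}\right)^{c/2},
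\end{equation}
and at least an explicit constant multiple of $\mu_c$.

The proof in~\cite{DB} is by the method of moments, for which \cite[Ch.~9]{JLR} and \cite[Sec.~4]{LP} give concise accounts in the non-bipartite case. Even in its shortest form, that method has five steps. One passes to the configuration model, evaluates all joint factorial moments over disjoint cycles, shows that overlapping cycles contribute negligibly, invokes a multivariate moment convergence theorem, and conditions on the absence of parallel edges.

A second line of work uses switchings. In~\cite{MWW}, McKay, Wormald and Wysocka applied them to regular graphs, including bipartite ones. Johnson~\cite{John} combined them with Stein's method, and Dumitriu and Zhu~\cite{DZ} carried this over to bi-regular graphs. These papers allow growing degrees and cycle lengths, which we do not consider. They follow the short cycles both when a cycle is created and when one is removed. Removal is the delicate direction, since it may destroy other cycles, and so they too need a separate estimate for overlapping cycles.

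In this work, we prove \cite[Theorem~1]{DB} in full while following the short cycles in the easy direction only. Let $N_c$ be the number of cycles of length $c$, and let $p(\br)$ be the probability that $(N_4,\ldots,N_k)=\br$. Planting a cycle at a random place in a fixed graph gives the first of the inequalities
\begin{equation}\label{idea}
(r_c+1)\,p(\br+\be_c)\geq(1-o(1))\,\mu_c\,p(\br),\qquad E(N_c)\leq(1+o(1))\,\mu_c,
\end{equation}
where $\be_c$ is the unit vector for length $c$. The second comes from the same count, with no attention paid to other cycles. Summed over $\br$, the two sides of the first inequality give $E(N_c)$ and, in the limit, $\mu_c$. The second inequality thus leaves no slack, so the first is asymptotically an equality. This equality is the recursion of the Poisson law.

The switching itself, and the idea of applying it at distant places that avoid short cycles, are due to~\cite{MWW}; see also \cite[Lemma~6]{John} and \cite[Lemma~2.8]{DZ}. The Poisson recursion is classical. It underlies Chen's method~\cite{Chen}, and serves as a convergence criterion in~\cite{PS}. One-sided conditions of a different kind for Poisson approximation appear in~\cite{DJ}. Our contribution is the observation that (\ref{idea}) suffices, so that overlapping cycles never have to be examined. We have not seen the cycle counts derived in this way. The argument also gives $E(N_c)\sim\mu_c$. This sharpens the statement in~\cite{DB}, and is the bipartite counterpart of a known formula~\cite{Bol},~\cite{LP}.

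Section~\ref{defs} fixes the notation. Section~\ref{main} contains the proof and an application to chordless cycles. Section~\ref{num} compares (\ref{mu}) with published cycle counts, and Section~\ref{concl} concludes the paper. A rate of convergence, not needed for the main result, is derived in Appendix~I.

\section{Definitions and Notations}\label{defs}

We fix an integer $\Delta\geq2$ and an even integer $k\geq4$. Let $d_1,\ldots,d_n$ and $d'_1,\ldots,d'_m$ be integers in $[2,\Delta]$ with $\sum_i d_i=\sum_j d'_j=\eta$. We denote by $\cG$ the set of simple bipartite graphs with sides $U=\{u_1,\ldots,u_n\}$ and $W=\{w_1,\ldots,w_m\}$, in which $u_i$ has degree $d_i$ and $w_j$ has degree $d'_j$.

Limits are taken as $n,m\to\infty$, or equivalently as $\eta\to\infty$. The degrees may vary arbitrarily with $\eta$, and constants in $\mathcal O(\cdot)$ depend only on $\Delta$ and $k$. We put $K=k^2\Delta^{k+4}$ and assume $\eta>K$.\footnote{Then $\cG$ is not empty. Take any bipartite multigraph with the given degrees. If $uw$ is a repeated edge, all but at most $2\Delta^2$ edges $u'w'$ are such that neither $uw'$ nor $u'w$ is present. Replacing one copy each of $uw$ and $u'w'$ by $uw'$ and $u'w$ reduces the number of repetitions.}

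A cycle is a subgraph, with no distinguished starting node or direction. It is \emph{short} if its length is at most $k$. The letter $c$ ranges over $\{4,6,\ldots,k\}$. We write $N_c(G)$ for the number of $c$-cycles of $G$, and $\bN=(N_4,\ldots,N_k)$. For a vector $\br=(r_4,\ldots,r_k)$ of non-negative integers, $|\br|=\sum_c r_c$. The vector $\be_c$ has a one in position $c$ and zeros elsewhere.

A \emph{wedge} with \emph{center} $v$ is an ordered triple $(x,v,y)$, where $x$ and $y$ are distinct neighbors of $v$. Every graph in $\cG$ has $A=\sum_i d_i(d_i-1)$ wedges centered in $U$ and $B=\sum_j d'_j(d'_j-1)$ wedges centered in $W$. We have
\begin{equation}\label{AB}
\eta\leq A,B\leq\Delta\eta,\qquad (AB)^{c/2}=c\mu_c\eta^c,\qquad 1/c\leq\mu_c\leq\Delta^c.
\end{equation}

The lower bound of~\cite{DB} is expressed through Specht's ratio, given by $S(1)=1$ and $S(h)=\frac{(h-1)h^{1/(h-1)}}{e\ln h}$ for $h>1$. We let $h_u$ be the ratio of the largest to the smallest value of $d_i(d_i-1)$, and define $h_w$ likewise from the $d'_j$.

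\section{Random Irregular and Bi-Regular Graphs}\label{main}

\subsection{Main Result}

\begin{theo}\label{T}
Fix $\Delta\geq2$ and an even $k\geq4$, and let all the prescribed degrees lie in $[2,\Delta]$. Choose $G$ uniformly from $\cG$, and let $p(\br)=\Pr(\bN(G)=\br)$. As $n,m\to\infty$, the variables $N_4,\ldots,N_k$ are asymptotically independent and Poisson, in the sense that
$$
\sum_{\br}|p(\br)-\pi(\br)|\to0,\qquad\text{where}\quad\pi(\br)=\prod_c e^{-\mu_c}\frac{\mu_c^{r_c}}{r_c!}\,.
$$
Moreover, $E(N_c)\sim\mu_c$ for each $c$. In particular, as stated in~\cite{DB},
\begin{equation}\label{specht}
(1-o(1))\,[S(h_u)S(h_w)]^{-c/2}\mu_c\leq E(N_c)\leq(1+o(1))\,\mu_c.
\end{equation}
\end{theo}

We prepare the proof by defining one operation and counting it from each end.

Fix $c$, and read indices modulo $c$. A \emph{wedge sequence} of $G\in\cG$ is a sequence of wedges $(x_i,v_i,y_i)$, $i=1,\ldots,c$, with $v_i\in U$ for odd $i$ and $v_i\in W$ for even $i$. By (\ref{AB}), every $G$ has exactly $c\mu_c\eta^c$ wedge sequences. Suppose that the $3c$ nodes are distinct, and that none of the pairs $v_iv_{i+1}$ and $y_ix_{i+1}$ is an edge of $G$. We then form $G'$ as follows:
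$$
\text{for every } i,\quad\text{delete } v_iy_i \text{ and } x_{i+1}v_{i+1},\quad\text{and insert } v_iv_{i+1} \text{ and } y_ix_{i+1}.
$$
Degrees are preserved, and each inserted edge joins $U$ to $W$, so $G'\in\cG$. We call $G$ together with such a wedge sequence a \emph{switching} from $G$ to $G'$. The inserted edges form the \emph{planted cycle} $v_1v_2\cdots v_c$ and a matching disjoint from it.

\begin{lem}\label{L1}
For every $G'\in\cG$, the number of switchings leading to $G'$ lies between $cN_c(G')(\eta-K)^c$ and $cN_c(G')\eta^c$.
\end{lem}

\begin{proof}
Such a switching is determined by $(v_1,\ldots,v_c)$ and by the $c$ edges $y_ix_{i+1}$ of $G'$, since $y_i$ must be the end on the side opposite to $v_i$. The sequence $(v_1,\ldots,v_c)$ traces a $c$-cycle of $G'$, in one of two directions, from one of its $c/2$ nodes in $U$. This gives $cN_c(G')$ choices. Each edge has at most $\eta$ choices, which proves the upper bound.

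For the lower bound, choose the edges one at a time. Avoid all neighbors of the nodes of the cycle, which include those nodes themselves, and avoid the ends of the edges already chosen. This excludes at most $c\Delta+2c$ nodes, and so at most $c\Delta(\Delta+2)\leq K$ edges at each step. The $3c$ nodes are then distinct, and no pair $x_iv_i$ or $v_iy_i$ is an edge of $G'$. Undoing the operation therefore yields a graph in $\cG$ and a switching from it to $G'$.
\end{proof}

We call a switching \emph{clean} if the short cycles of $G'$ are exactly those of $G$ together with the planted cycle, and the planted cycle shares no node with the others. In that case, $\bN(G')=\bN(G)+\be_c$.

\begin{lem}\label{L2}
If $G\in\cG$ and $\bN(G)=\br$, then all but a fraction of at most $K(1+|\br|)/\eta$ of the wedge sequences of $G$ give clean switchings.
\end{lem}

\begin{proof}
Consider the following condition on a wedge sequence:
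\begin{center}
$(*)$\quad no center lies on a short cycle of $G$, and the centers are pairwise at distance at least $k+2$.
\end{center}
Choose the $c$ wedges independently and uniformly. By (\ref{AB}), each center equals a given node with probability at most $\Delta^2/\eta$. At most $k|\br|$ nodes lie on short cycles, and at most $\Delta^{k+2}$ nodes lie within distance $k+1$ of a given node. Hence $(*)$ fails with probability at most $(ck|\br|+c^2\Delta^{k+2})\Delta^2/\eta\leq K(1+|\br|)/\eta$.

Now assume $(*)$. Nodes of different wedges are at distance at least $k$ in $G$, so the sequence gives a switching. The short cycles of $G$ avoid the centers. They therefore survive, and are disjoint from the planted cycle. The only cycle made of inserted edges alone is the planted one.

It remains to rule out a short cycle of $G'$ that has both an inserted edge and an old edge. Cut such a cycle at the wedge nodes on it, of which there are at least two. Each inserted edge is a piece by itself. Some piece is thus a path $P$ of old edges, of length at most $k-1$, that joins two distinct wedge nodes and contains no other. By the distance bound, the ends of $P$ belong to the same wedge. Closing $P$ with one or two edges of that wedge gives a cycle of $G$ through its center. This cycle has length at most $k+1$, and hence at most $k$, as its length and $k$ are both even. This contradicts $(*)$.
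\end{proof}

\medskip
\noindent{\bf Proof of Theorem~\ref{T}.}

\underline{The two inequalities}. At most $c\mu_c\eta^c$ switchings start from each graph. Counting all switchings, with the lower bound of Lemma~\ref{L1}, gives
\begin{equation}\label{mean}
E(N_c)\leq(1-K/\eta)^{-c}\mu_c.
\end{equation}
Next, count the clean switchings that start from graphs with $\bN=\br$. They all lead to graphs with $\bN=\br+\be_c$. By Lemma~\ref{L2} and the upper bound of Lemma~\ref{L1}, after division by $c\eta^c|\cG|$,
\begin{equation}\label{step}
(r_c+1)\,p(\br+\be_c)\geq\Big(1-\frac{K(1+|\br|)}{\eta}\Big)\mu_c\,p(\br).
\end{equation}

\underline{Passage to the limit}. It suffices to show that every sequence of ensembles with $\eta\to\infty$ has a subsequence along which the theorem holds. Choose one along which $\mu_c\to\ell_c>0$ for every $c$, and $p(\br)\to q(\br)$ for every $\br$. By (\ref{mean}) and Markov's inequality, $\Pr(|\bN|>t)=\mathcal O(1/t)$, so $\sum_{\br}q(\br)=1$. By (\ref{step}),
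\begin{equation}\label{lim}
(r_c+1)\,q(\br+\be_c)\geq\ell_c\,q(\br).
\end{equation}
Summing over $\br$, and then using Fatou's lemma and (\ref{mean}), we get
$$
\ell_c\leq\sum_{\br}r_c\,q(\br)\leq\liminf E(N_c)\leq\limsup E(N_c)\leq\ell_c.
$$
Thus $E(N_c)\to\ell_c$, and (\ref{lim}) is an equality for every $\br$ and $c$. It follows that $q(\br)=q(\mathbf 0)\prod_c\ell_c^{r_c}/r_c!$, and the total mass forces $q(\mathbf 0)=\prod_c e^{-\ell_c}$. So both $p$ and $\pi$ converge pointwise to the probability distribution $q$. Since a finite set carries all but an arbitrarily small part of the mass of $q$, we have $\sum_{\br}|p(\br)-\pi(\br)|\to0$.

Finally, for $h>1$ and $t=\ln h/(h-1)$, we have $S(h)=e^{t-1}/t\geq1$. Hence (\ref{specht}) follows from $E(N_c)\sim\mu_c$. \hfill$\blacksquare$

\begin{rem}
A direct proof of the reverse of (\ref{step}) would have to show that removing a cycle rarely destroys another one. This is where an estimate for overlapping cycles would enter. Here, Lemma~\ref{L1} ignores the effect of a removal on other cycles, and (\ref{mean}) supplies the reverse inequality. Both lemmas are statements about a single, arbitrary graph in $\cG$. The probability that the random graph contains a given subgraph is never needed.
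\end{rem}

For bi-regular graphs, $A=\eta(d_u-1)$ and $B=\eta(d_w-1)$, and we recover \cite[Corollary~1]{DB}.

\begin{cor}\label{C1}
If the degrees on the two sides are fixed numbers $d_u\geq2$ and $d_w\geq2$, then, for fixed $k$, the variables $N_4,\ldots,N_k$ converge jointly to independent Poisson variables with means $\big((d_u-1)(d_w-1)\big)^{c/2}/c$.
\end{cor}

\subsection{An Application}

The trapping set estimates of~\cite{DB} and~\cite{DB2} use the known fact that short cycles rarely overlap or have chords. In our approach, this fact is a consequence of the same count.

\begin{cor}\label{C2}
Under the assumptions of Theorem~\ref{T}, with probability $1-\mathcal O(1/\eta)$, the short cycles of $G$ are chordless and pairwise node-disjoint. The expected number of chordless $c$-cycles is $\mu_c+\mathcal O(1/\eta)$.
\end{cor}

\begin{proof}
Let $N_c^*$ count the $c$-cycles that share no node with another short cycle. These are chordless, since a chord creates a shorter cycle. A clean switching plants such a cycle, so, as in Lemma~\ref{L1}, at most $cN_c^*(G')\eta^c$ clean switchings lead to $G'$. Summing Lemma~\ref{L2} over $\cG$ and using (\ref{mean}), we obtain
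$$
\mu_c\Big(1-\frac{K(1+E|\bN|)}{\eta}\Big)\leq E(N_c^*)\leq E(N_c)\leq(1-K/\eta)^{-c}\mu_c.
$$
Both extremes are $\mu_c+\mathcal O(1/\eta)$. This gives the second claim, and Markov's inequality for $\sum_c(N_c-N_c^*)$ gives the first.
\end{proof}

\section{Numerical Results}\label{num}

It was observed in~\cite{DB} that random irregular codes have cycle counts much closer to the upper bound in (\ref{specht}) than to the lower bound. The relation $E(N_c)\sim\mu_c$ accounts for this. Table~\ref{tab} illustrates the point with the second irregular ensemble of~\cite{DB}, for which $A/\eta=4.8004$ and $B/\eta=6.3602$. The two middle columns are quoted from~\cite{DB}. The last is (\ref{mu}) to four significant digits.\footnote{The slightly smaller estimates listed in~\cite{DB} correspond to $AB/\eta^2=30$ in place of $30.53$.}

\begin{table}[ht]
\caption{Short cycles in an irregular ensemble}\label{tab}
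\centering
\begin{tabular}{|c||r|r|r|}
\hline
$c$ & Lower bound of~\cite{DB} & One random code, $n=20000$ & $\mu_c$\\ \hline\hline
4 & 10 & 196 & 233.0\\
6 & 44 & 4769 & 4743\\
8 & 210 & 107479 & $1.086\times10^5$\\
10 & 1077 & 2605595 & $2.653\times10^6$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{concl}

We proved the Poisson law for cycles of fixed lengths in random Tanner graphs with prescribed degrees between two and a constant. The proof counts one switching from its two ends, and then uses the first moment to turn an inequality into the Poisson recursion. It works directly with simple graphs, treats irregular and bi-regular ensembles alike, and identifies the asymptotic means exactly.

\section*{Appendix I}

We show that, under the assumptions of Theorem~\ref{T}, inequalities (\ref{mean}) and (\ref{step}) also give
$$
\sum_{\br}|p(\br)-\pi(\br)|=\mathcal O(1/\eta).
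$$

Put $D_c(\br)=(r_c+1)p(\br+\be_c)-\mu_cp(\br)$. By (\ref{step}), the negative values of $D_c$ have total magnitude at most $K\mu_c(1+E|\bN|)/\eta$. By (\ref{mean}), this is $\mathcal O(1/\eta)$, and also $\sum_{\br}D_c(\br)=E(N_c)-\mu_c\leq\mathcal O(1/\eta)$. Hence $\varepsilon=\sum_{c,\br}|D_c(\br)|=\mathcal O(1/\eta)$.

Let $\theta=p(\mathbf 0)/\pi(\mathbf 0)$ and $f=p-\theta\pi$. Then $f(\mathbf 0)=0$ and
$$
(r_c+1)f(\br+\be_c)=\mu_cf(\br)+D_c(\br).
$$
By induction on $|\br|$, we have $f(\br)=\mathcal O(1/\eta)$ whenever $|\br|\leq M+1$, where $M=\sum_c\mu_c$ is bounded. Taking absolute values in the recursion and summing over $\br$ and $c$ gives $\sum_{\br}|\br|\,|f(\br)|\leq M\sum_{\br}|f(\br)|+\varepsilon$, all the sums being finite. Therefore
$$
\sum_{\br}|f(\br)|\leq\varepsilon+\sum_{\br}(M+1-|\br|)\,|f(\br)|\leq\varepsilon+(M+1)\sum_{|\br|\leq M+1}|f(\br)|=\mathcal O(1/\eta).
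$$
Since $\sum_{\br}f(\br)=1-\theta$, we conclude that $\sum_{\br}|p(\br)-\pi(\br)|\leq\sum_{\br}|f(\br)|+|1-\theta|=\mathcal O(1/\eta)$. \hfill$\blacksquare$

\end{document}
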